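# What Remains of SpectRe when it Goes Stable

Claude

*Autonomous unpublished manuscript*

## Abstract

RePHINE and SpectRe attach extra data to the persistence pairs of a graph: the first edge value at a vertex and, for SpectRe, the Laplacian spectrum of a component. Ji, Souza and Garg state that RePHINE is globally stable and show that SpectRe is locally stable. We determine how far such results can go. The first statement is false, and no metric makes either descriptor continuous in the filtration. We then identify exactly what continuous functions of the diagram can detect when both inputs may be padded with a common graph: ordinary persistence data, vertex statistics, and the spectra of the final components. All intermediate spectra are lost, and the same holds for any graph invariant in place of the spectrum. For sum pooling and matching distances, no padding is needed. We also construct $2^{\Omega(n/\log n)}$ connected $n$-vertex graphs that SpectRe separates under just one ordering of their edge colors, and this ordering has ties. A variant shows that persistent Laplacians are strictly more expressive than SpectRe, settling a question left open by the same authors.

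## 1 Introduction

Persistent homology (PH) gives graph neural networks (GNNs) access to global structure such as components and cycles [4, 5]. Two properties make a PH descriptor useful. It should be *expressive*, separating many graphs. It should also be *stable*, changing little when the filtration changes little [3]. The second property matters especially when the filtration is learned.

Expressivity can be increased by decorating persistence pairs. RePHINE [2] adds information about the vertex that dies. SpectRe, due to Ji, Souza and Garg [1], also adds the Laplacian spectrum of the component in which each event occurs. Ji et al. define bottleneck metrics for both descriptors and state a global stability theorem for RePHINE. For SpectRe they prove stability near injective filtrations and give an example of a jump in their metric. This leaves open whether a better metric or vectorization could make SpectRe globally stable, and how much expressivity it would keep.

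Earlier work gives reasons for hope. Bendich et al. [6] stabilize unstable outputs of PH by averaging over perturbed inputs. Stability theorems are known for decorated merge trees [7] and for eigenvalues of persistent up-Laplacians [8], although they can fail for full persistent Laplacians [10]. In the negative direction, additive invariants are known to become trivial under continuity assumptions for interleaving-type distances [16, 17]. We assume only continuity on each fixed graph, under which a nontrivial part of the diagram survives.

Our key observation is that a SpectRe diagram does not record which early events lead to which late ones. Two components can therefore exchange their futures without changing the diagram. Letting two filtration values collide turns this exchange into an identity that every continuous function of the diagram must satisfy. We determine all the consequences of these identities, up to padding.

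Table 1 summarizes the results. Proofs are in the Appendix.

**Table 1: Overview of the results.**

| | |
|---|---|
| **The Stable Part of RePHINE and SpectRe (Section 3)** | |
| The global stability bound for RePHINE fails | Example 3.1 |
| No metric makes either descriptor continuous | Example 3.2 |
| The core of a diagram is globally stable | Proposition 3.5 |
| Up to padding, nothing beyond the core is stable | Theorem 3.6 |
| Stable sum pooling and matching distances see only the core | Corollary 3.7 |
| **Expressive Power at Ties and Beyond (Section 4)** | |
| Graphs that SpectRe separates only at ties | Theorem 4.1 |
| Graphs that RePHINE separates only at ties | Proposition 4.2 |
| Persistent Laplacians $\succ$ SpectRe | Theorem 4.3 |

## 2 Preliminaries

All graphs are finite and simple. A colored graph is $G=(V,E,c,X)$ with $c:V\to X$. A filtration is a pair $f=(f_v,f_e)$, where $f_v:X\to\mathbb R$ and $f_e:X\times X\to\mathbb R_{>0}$ is symmetric.

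The pair $(G,f)$ defines a **weighted graph** $\Gamma=(V,E,\alpha,w)$, with $\alpha(v)=f_v(c(v))$ and $w(uv)=f_e(c(u),c(v))$. Every weighting with positive edge weights arises this way, since each vertex may have its own color.

Write $\Gamma_t$ and $\Gamma_{<t}$ for the spanning subgraphs whose edges have weight $\le t$ and $<t$. The same notation applies to subgraphs of $\Gamma$. Let $\beta_1$ denote the number of independent cycles.

Let $\gamma(v)$ be the least weight of an edge at $v$, or $\infty$ if there is none. The **key** of $v$ is $(\alpha(v),\gamma(v))$. Following the decision rule of [1, 2], we rank keys by smaller $\alpha$ first, and then by larger $\gamma$. The key of a connected subgraph is the best-ranked key among its vertices. For a subgraph $H$, let $\operatorname{Rep}(H)$ be the multiset of keys of its components. Vertex keys are always computed in $\Gamma$.

A **decoration** $\rho$ is any isomorphism invariant of connected graphs without colors or weights. We abbreviate
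$$\langle d,a,g;C\rangle=(0,d,a,g,\rho(C)),\qquad \langle t;C\rangle=(1,t,0,0,\rho(C)).$$

**Definition 2.1.** An **event** of $\Gamma$ is a pair $(t,C)$, where $C$ is a component of $\Gamma_t$ containing an edge of weight $t$. The **diagram** $D(\Gamma)$ is the multiset consisting of:

- **Vertex tuples.** Each event $(t,C)$ contributes $\langle t,a,g;C\rangle$ for each $(a,g)\in\operatorname{Rep}(C_{<t})$, omitting one copy of the key of $C$.
- **Cycle tuples.** Each event $(t,C)$ contributes $\beta_1(C)-\beta_1(C_{<t})$ copies of $\langle t;C\rangle$.
- **Real holes.** Each component $C$ of $\Gamma$, with key $(a,g)$, contributes $\langle\infty,a,g;C\rangle$.

For constant $\rho$ this is RePHINE. When $\rho$ lists the nonzero Laplacian eigenvalues, it is SpectRe [1, Definition 3.1].

We write multisets additively, so $D(\Gamma\sqcup\Lambda)=D(\Gamma)+D(\Lambda)$. At time $t$, the keys in the vertex tuples and the number of cycle tuples are, respectively,
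$$\operatorname{Rep}(\Gamma_{<t})-\operatorname{Rep}(\Gamma_t)\qquad\text{and}\qquad\beta_1(\Gamma_t)-\beta_1(\Gamma_{<t}).\tag{1}$$
In particular, the vertex tuples and real holes together list the key of every vertex once.

## 3 The Stable Part of RePHINE and SpectRe

### 3.1 Instability in Every Metric

The metric $d_B^R$ of [1] matches tuples bijectively and charges for differences in $d$, $\alpha$ and $\gamma$. Theorem 4.4 of [1] bounds the distance between the RePHINE diagrams of $(G,f)$ and $(G,g)$ by $3\|f_e-g_e\|_\infty+\|f_v-g_v\|_\infty$. This bound is false.

**Example 3.1.** Take the 4-cycle colored red, red, blue, blue from [1, Figure 2]. Its red, blue and mixed edges have weights $1$, $2$ and $3$. Give blue the vertex value $0$.

If red has value $\varepsilon>0$, the real hole has key $(0,2)$. If red has value $-\varepsilon$, it has key $(-\varepsilon,1)$. A matching of finite cost must match the real holes, so the distance is at least $1$. The stated bound is $2\varepsilon$.

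The proof in [1] keeps one vertex–edge pairing on each closed interval of an interpolation. At an endpoint where two $\alpha$-values meet, the decision rule consults $\gamma$ and may choose another vertex. The example also refutes the last sentence of [1, Theorem 4.5], which removes the locality condition on $f_v$. Local stability at injective filtrations is unaffected.

Changing the metric does not help.

**Example 3.2.** For a family $Q(x,y)$ of weightings of the 3-vertex path $P_3$, compare
$$Q(2,2+\varepsilon)\sqcup Q(1,3)\qquad\text{and}\qquad Q(2,3)\sqcup Q(1,2+\varepsilon).\tag{2}$$

For SpectRe, use vertex values $0,1,2$ and edge weights $x,y$, in path order. When $x<y$,
$$D(Q(x,y))=\langle x,1,x;K_2\rangle+\langle\infty,0,x;P_3\rangle+\langle y,2,y;P_3\rangle .$$
No tuple involves both $x$ and $y$, so the two graphs in (2) have equal diagrams for $\varepsilon>0$. At $\varepsilon=0$, only the second contains $\langle2,1,2;K_2\rangle$.

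For RePHINE, use vertex values $x,9,y$ and edge weights $1,2$. When $x<y<9$, the triples $(d,\alpha,\gamma)$ are $(1,9,1)$, $(2,y,2)$ and $(\infty,x,1)$. Again the diagrams in (2) agree for small $\varepsilon>0$. At $\varepsilon=0$, only the first has a real hole with $\gamma=2$.

In either case, continuity would force one family of diagrams to have two different limits. Thus **no metric makes RePHINE or SpectRe continuous in the filtration**, even on this six-vertex graph.

### 3.2 The Core of a Diagram

A stable function of the diagram must therefore discard information. We study this loss under a weak notion of stability.

**Definition 3.3.** A **readout** is a map $R$ from diagrams to a metric space, where infinite distances are allowed. It is **stable** if $(\alpha,w)\mapsto R(D(V,E,\alpha,w))$ is continuous for every graph $(V,E)$.

Weighted graphs $\Theta,\Theta'$ **touch** if they have reweightings $\Theta^\varepsilon\to\Theta$ and $\Theta'^\varepsilon\to\Theta'$, as $\varepsilon\downarrow0$, with $D(\Theta^\varepsilon)=D(\Theta'^\varepsilon)$ for all small $\varepsilon>0$.

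Stable readouts agree on touching graphs. Any pseudometric on diagrams that satisfies a global stability bound gives a stable readout, namely the map to its metric quotient. The constant in the bound may depend on the graph.

**Definition 3.4.** The **core** $\operatorname{Core}(\Gamma)$ consists of four projections of $D(\Gamma)$, kept as separate multisets:

- $\operatorname{Death}$: the pairs $(d,\alpha)$ of the vertex tuples;
- $\operatorname{Cycle}$: the times of the cycle tuples;
- $\operatorname{Key}$: the pairs $(\alpha,\gamma)$ of the vertex tuples and real holes;
- $\operatorname{Final}$: the pairs $(\alpha,\rho)$ of the real holes.

The first two are ordinary PH data: insert the vertices in order of $\alpha$, and then the edges in order of $w$. The third is a vertex histogram, and the fourth ignores $w$. The core contains no intermediate decoration and does not link $\gamma$ to $d$.

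**Proposition 3.5.** *For two weightings $(\alpha,w)$ and $(\alpha',w')$ of one graph, corresponding parts of the cores can be matched bijectively as follows. Each $\alpha$-coordinate moves by at most $\|\alpha-\alpha'\|_\infty$, each time or $\gamma$-coordinate moves by at most $\|w-w'\|_\infty$, and decorations are unchanged.*

So the core, with the sum of the four bottleneck distances, is a stable readout. Our main result is a converse.

> **Theorem 3.6.** *Let $\rho$ be any decoration. Let $\Gamma,\Lambda$ be weighted graphs whose components all have at least three vertices. The following are equivalent.*
>
> *(a) $\operatorname{Core}(\Gamma)=\operatorname{Core}(\Lambda)$.*
>
> *(b) There are touching weighted graphs $\Theta,\Theta'$ with $D(\Gamma\sqcup\Theta')=D(\Lambda\sqcup\Theta)$.*
>
> *(c) There is a weighted graph $\Theta$ such that every stable readout agrees on $D(\Gamma\sqcup\Theta)$ and $D(\Lambda\sqcup\Theta)$.*
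>
> *If these hold and $\Gamma$ has $n$ vertices and $m$ edges, then $\Theta$ can be chosen with at most $4(n+1)(m+3n)$ vertices.*

Padding costs the descriptor itself nothing: if $D(\Gamma)\ne D(\Lambda)$, the padded diagrams also differ. The loss in (c) comes from stability, and one padding defeats all stable readouts at once. Since $\rho$ is arbitrary, the loss remains even if every tuple stores the full isomorphism type of its component.

Part (b) also gives a lower bound on instability. For a pseudometric $\delta$ on diagrams, put $\operatorname{jump}_\delta(\Gamma)=\limsup_{\Gamma'\to\Gamma}\delta(D(\Gamma'),D(\Gamma))$. When the cores agree, the triangle inequality yields
$$\delta\big(D(\Gamma\sqcup\Theta),D(\Lambda\sqcup\Theta)\big)\le\operatorname{jump}_\delta(\Gamma\sqcup\Theta)+\operatorname{jump}_\delta(\Gamma\sqcup\Theta').$$
Any margin between the padded graphs forces a jump of at least half that margin.

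Often the padding can be removed. Call $R$ **cancellative** if $R(D_1+D_3)=R(D_2+D_3)$ implies $R(D_1)=R(D_2)$ for all diagrams $D_1,D_2,D_3$. Sum pooling $D\mapsto\sum_{\tau\in D}\psi(\tau)$ into a normed space is cancellative. So is the quotient map of a bottleneck or Wasserstein distance built from bijections and any pseudometric on tuples, because distance zero means equality of the multisets of tuple classes.

> **Corollary 3.7.** *On graphs whose components have at least three vertices, the core is the most expressive stable cancellative readout: every other one is a function of it. In particular, if such a readout of SpectRe separates two connected graphs of this kind, then their RePHINE diagrams or their Laplacian spectra differ.*

For general readouts, the padding is necessary.

**Example 3.8.** Adding edges cannot decrease the largest Laplacian eigenvalue. Hence $\lambda_{\max}(\Gamma_t)$ is the largest eigenvalue in a SpectRe tuple of time at most $t$, or zero if there is none. Thus
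$$R=\int_0^\infty e^{-t}\lambda_{\max}(\Gamma_t)\,dt$$
is a readout. It is stable, since $\lambda_{\max}\le n$ and an $\varepsilon$-perturbation changes $\Gamma_t$ on a set of times of measure at most $m\varepsilon$.

Now take $K_4$ with $\alpha\equiv0$, weight $1$ on a spanning tree, and weight $2$ elsewhere. The core does not depend on the tree. Yet $R$ separates the path from the star, whose largest eigenvalues are $2+\sqrt2$ and $4$.

**Remark 3.9.** For SpectRe, Theorem 3.6 extends to all weighted graphs if the core also retains the entire real holes of components with one or two vertices. The padded graphs in Theorem 3.6(c) can also be made connected by adding a virtual node. Both extensions are proved in Appendix A.2.

## 4 Expressive Power at Ties and Beyond

Section 3 compares graphs at a given filtration. We now fix the colors and compare graphs under all filtrations at once, as in the expressivity results of [1, 2].

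### 4.1 Separation Only at Ties

For ordinary PH, a separating filtration can be perturbed to an injective one that still separates [4]. This fails for SpectRe. We write $ab$ for the edge color $\{a,b\}$.

> **Theorem 4.1.** *For every $k\ge2$ and infinitely many $n$, there is a family of $2^{\Omega(n/(k+\log n))}$ connected $n$-vertex graphs, with colors $o,z,1,\dots,k$ and edge colors $zz,z1,\dots,zk,oz$, having the following property. If*
> $$f_e(zz)<f_e(z1)=f_e(z2)=\dots=f_e(zk)<f_e(oz),\tag{3}$$
> *their SpectRe diagrams are pairwise distinct. For every other filtration, their SpectRe diagrams are all equal.*

The separating filtrations form a set of codimension $k-1$, and none satisfies the hypothesis of the local stability theorem in [1]. Their complement is dense. Hence any readout that is continuous in $f$ on these graphs takes the same value on all of them, at every filtration. This holds even if the readout is designed for this family and also receives $f$. Averaging over perturbations of $f$ drawn from a density, as in [6], does not separate them either.

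RePHINE has a similar dependence on ties between vertex values.

**Proposition 4.2.** *There are two graphs with eight vertices and three colors that RePHINE separates for some filtration, but for no filtration with injective $f_v$.*

### 4.2 Persistent Laplacians

Ji et al. also consider a descriptor $\Phi$ built from persistent Laplacians [9]. For a tuple with component $C$, let $C^{(0)}\subsetneq\dots\subsetneq C^{(\ell)}=C$ be the edge filtration of $C$. In place of $\rho(C)$, the descriptor $\Phi$ lists the spectra of the persistent Laplacians of the pairs $(C^{(i)},C)$ in degrees $0$ and $1$. By [1, Appendix B], the degree-$0$ operator is the graph Laplacian of $C$. The degree-$1$ operator has the same nonzero eigenvalues as the graph Laplacian of $C^{(i)}$.

In particular, $\Phi$ determines SpectRe. Proposition 3.4 of [1] states that the two are equally expressive, provided one remembers which vertex or edge produced each tuple. The authors leave open whether this proviso can be dropped. It cannot.

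> **Theorem 4.3.** *For infinitely many $n$, there are $2^{\Omega(n/\log n)}$ connected $n$-vertex graphs on three colors that have equal SpectRe diagrams for every filtration, but pairwise distinct $\Phi$-diagrams for one injective filtration. Hence $\Phi$ is strictly more expressive than SpectRe.*

## 5 Consequences for GNNs

The architecture in [1] embeds each SpectRe tuple, sums the embeddings, and applies a network to the sum. Corollary 3.7 applies to this sum. For any fixed parameters, either it is discontinuous in the filtration on some graph, or it is a function of the core on all graphs covered by the corollary.

Computing the core takes one union–find pass and one eigendecomposition per component. This costs $O(n^3)$, compared with the worst-case $O(n^5)$ reported in [1]. The intermediate eigendecompositions can thus add information to the pooled vector only if that vector is discontinuous.

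**Limitations.** A nonlinear network applied after pooling need not be cancellative, so it is covered by the padded statement and by Section 4. The padding in Theorem 3.6 depends on the given weights and uses additional values. Our decorations depend only on the underlying component, which excludes $\Phi$ and the message-passing decorations of Franco et al. [11]. Finally, these are worst-case results and make no claim about predictive accuracy.

## 6 Conclusion

No choice of metric makes RePHINE or SpectRe globally stable. Up to padding, their stable part is exactly the core, which retains no intermediate spectrum. SpectRe separates some graphs only at ties, and persistent Laplacians separate graphs that SpectRe never does. A stable, cancellative descriptor that tracks evolving spectra must therefore use information that the SpectRe diagram does not contain.

## A Proofs

We use one standard fact [15]. If a graph on $r$ vertices has Laplacian spectrum $0=\lambda_1\le\dots\le\lambda_r$, then joining a new vertex to all its vertices gives the spectrum
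$$0,\ \lambda_2+1,\ \dots,\ \lambda_r+1,\ r+1.\tag{4}$$

### A.1 Stability of the Core

The proof is the interpolation argument of [12, 13], also used in [1]. It works here because $\operatorname{Death}$ does not depend on how ties are broken.

*Proof of Proposition 3.5.* Match $\operatorname{Key}$ vertex by vertex and $\operatorname{Final}$ component by component. The bounds follow because a minimum is $1$-Lipschitz in the sup norm.

For the other two parts, choose total orders on $V$ and $E$ along which $\alpha$ and $w$ are nondecreasing. Insert the edges in order. When an edge joins two components, pair it with the later of their two earliest vertices. Leave all other edges unpaired.

The vertices paired with edges of weight $t$ have as $\alpha$-values the componentwise minima of $\alpha$ on $\Gamma_{<t}$, minus those on $\Gamma_t$. There are $\beta_1(\Gamma_t)-\beta_1(\Gamma_{<t})$ unpaired edges of weight $t$. By (1), for every such choice of orders,
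$$\operatorname{Death}=\{\!\{(w(e),\alpha(v)):e\text{ is paired with }v\}\!\},\qquad \operatorname{Cycle}=\{\!\{w(e):e\text{ is unpaired}\}\!\}.$$

Interpolate linearly between the two weightings. Divide $[0,1]$ into finitely many closed intervals, on each of which one pair of orders is valid throughout. The pairing depends only on the orders. On an interval of length $h$, it therefore gives matchings that move $\alpha$-coordinates by at most $h\|\alpha-\alpha'\|_\infty$ and times by at most $h\|w-w'\|_\infty$. Composing these matchings proves the claim. ∎

### A.2 Proof of the Main Theorem

We work in the free abelian group on tuples. Let
$$\mathcal J=\{D(\Theta')-D(\Theta):\Theta\text{ and }\Theta'\text{ touch}\}.$$
Touching is reflexive, symmetric and preserved by disjoint unions, so $\mathcal J$ is a subgroup. Touching graphs have equally many vertices. Say that an element of $\mathcal J$ has **size at most $q$** if it is represented by a touching pair with at most $q$ vertices each. These bounds add under sums and differences.

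The first lemma generalizes Example 3.2.

**Lemma A.1.** *Let $I$ be an open interval and $c\in I$. Let $Q(x,y)$, for $x\le y$ in $I$, be a continuous family of weightings of a graph on $q$ vertices. Suppose that*
$$D(Q(x,y))=U(x)+W(y)\qquad\text{whenever }x<y.$$
*Then $D(Q(c,c))-U(c)-W(c)$ lies in $\mathcal J$ and has size at most $2q$.*

*Proof.* Choose $c^-<c<c^+$ in $I$, and set
$$\Theta'^\varepsilon=Q(c,c+\varepsilon)\sqcup Q(c^-,c^+),\qquad \Theta^\varepsilon=Q(c,c^+)\sqcup Q(c^-,c+\varepsilon).$$
For small $\varepsilon>0$, both diagrams equal $U(c)+U(c^-)+W(c+\varepsilon)+W(c^+)$. So the graphs at $\varepsilon=0$ touch. There the hypothesis still applies to every summand except $Q(c,c)$. Subtracting the two diagrams gives the stated element. ∎

A tie between edge weights lets us replace the decoration of any event. Fix $N\ge4$. For a sum $\tau$ of tuples, let $\tau^*$ be the same sum with every decoration replaced by $\rho(K_N)$.

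**Lemma A.2.** *Let $(t,C)$ be an event of a weighted graph $\Gamma$, with $|V(C)|<N$. Let $\tau$ be the sum of its vertex and cycle tuples. Then $\tau^*-\tau$ lies in $\mathcal J$ and has size at most $2N$.*

*Proof.* Every vertex of $C$ meets an edge of weight at most $t$, and all such edges at that vertex belong to $C$. Its key is therefore the same whether computed in $C$ or in $\Gamma$.

Let $t^-$ be the largest edge weight of $C$ below $t$, or $0$ if there is none. Put $I=(t^-,\infty)$. Embed $C$ in $K_N$ and define the weighting $Q(x,y)$ of $K_N$ as follows:

- edges of $C$ of weight $t$ receive weight $x$;
- all other edge weights and vertex values of $C$ are kept;
- edges outside $C$ receive weight $y$;
- vertices outside $C$ receive a fixed value $b>\max_C\alpha$.

For $x\le y$, the keys of the vertices of $C$ do not depend on $y$. The other vertices have key $(b,y)$, which is ranked behind all keys of $C$.

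Suppose $x<y$. The events at times at most $x$ and the real hole do not depend on $y$. Call their total contribution $U(x)$. The only other event is $(y,K_N)$, which contributes
$$W(y)=(N-|V(C)|)\,\langle y,b,y;K_N\rangle+(\beta_1(K_N)-\beta_1(C))\,\langle y;K_N\rangle .$$

In $U(t)$, the tuples at time $t$ sum to $\tau$. In $Q(t,t)$, the earlier events and the real hole are as in $U(t)$. The single event at time $t$ is $(t,K_N)$. Just before it, the graph consists of $C_{<t}$ and $N-|V(C)|$ isolated vertices. It therefore contributes $\tau^*+W(t)$. Hence
$$D(Q(t,t))-U(t)-W(t)=\tau^*-\tau,$$
and Lemma A.1 applies. ∎

A tie between vertex values lets us detach $\gamma$ from the death time. Fix $s>0$. For $g>s$, put
$$\eta(a,g)=\langle g,a,g;K_N\rangle-\langle g,a,s;K_N\rangle.$$

**Lemma A.3.** *Let $a\in\mathbb R$ and $s<g<\infty$. Suppose that either*

*(i) $d=\infty$ and $C$ is connected with $3\le|V(C)|<N$, or*

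*(ii) $g\le d<\infty$ and $C=K_N$.*

*Then $\langle d,a,g;C\rangle-\langle d,a,s;C\rangle-\eta(a,g)$ lies in $\mathcal J$ and has size at most $6N$.*

*Proof.* If $d=g$, the element is zero. Assume $d>g$.

In case (i), let $B=C$. In case (ii), let $B$ be a triangle in $C$. Choose a leaf $u$ of a spanning tree of $B$. Then $B-u$ is connected and has at least two vertices. Choose a vertex $v$ of $B-u$.

For $x\le y$ in $I=(a-1,a+1)$, define the weighting $Q(x,y)$ of $C$ as follows:

- edges of $B-u$ have weight $s$, and edges of $B$ at $u$ have weight $g$;
- $\alpha(v)=x$, $\alpha(u)=y$, and $\alpha=a+1$ on the rest of $B$;
- in case (ii), edges outside $B$ have weight $d$, and vertices outside $B$ have value $a-1$.

Just before time $g$, the graph $B$ has components $B-u$ and $\{u\}$, with keys $(x,s)$ and $(y,g)$. The event $(g,B)$ records the worse key in one vertex tuple. It also contributes a sum $\zeta$ of cycle tuples, independent of $x$ and $y$.

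The better key appears in a tuple with time $d$ and decoration $\rho(C)$. In case (i), this is the real hole. In case (ii), it is a vertex tuple, because a vertex outside $B$ has smaller $\alpha$. All tuples other than those carrying these two keys are independent of $x,y$. Call their sum $Z$.

If $x<y$, the better key is $(x,s)$. If $x=y$, it is $(y,g)$, since $g>s$. Thus
$$D(Q(x,y))=Z+\langle d,x,s;C\rangle+\langle g,y,g;B\rangle\qquad(x<y),$$
$$D(Q(a,a))=Z+\langle d,a,g;C\rangle+\langle g,a,s;B\rangle .$$
By Lemma A.1, the group $\mathcal J$ contains
$$J_0=\langle d,a,g;C\rangle-\langle d,a,s;C\rangle-\langle g,a,g;B\rangle+\langle g,a,s;B\rangle .$$

Now apply Lemma A.2 to the event $(g,B)$, first in $Q(a-\tfrac12,a)$ and then in $Q(a,a)$. This shows that $\mathcal J$ contains
$$J_1=\langle g,a,g;K_N\rangle-\langle g,a,g;B\rangle+\zeta^*-\zeta,$$
$$J_2=\langle g,a,s;K_N\rangle-\langle g,a,s;B\rangle+\zeta^*-\zeta .$$
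The required element is $J_0-J_1+J_2$, and each of the three terms has size at most $2N$. ∎

*Proof of Theorem 3.6.*

**(a) ⇒ (b).** The core determines $n=|\operatorname{Key}|$ and $m=|\operatorname{Death}|+|\operatorname{Cycle}|$, so these numbers agree for $\Gamma$ and $\Lambda$. Set $N=n+1$, and choose $s>0$ below all edge weights of both graphs.

Apply Lemma A.2 to each of the at most $m$ events of $\Gamma$. Modulo $\mathcal J$, this replaces every decoration at a finite time by $\rho(K_N)$.

Every vertex tuple has $\gamma\le d$, so it now falls under case (ii) of Lemma A.3. Every real hole falls under case (i). Applying that lemma to these $n$ tuples gives, modulo $\mathcal J$,
$$
D(\Gamma)\equiv\sum_{(d,a)\in\operatorname{Death}}\langle d,a,s;K_N\rangle+\sum_{t\in\operatorname{Cycle}}\langle t;K_N\rangle+\sum_{(a,g)\in\operatorname{Key}}\eta(a,g)+\sum_{(a,r)\in\operatorname{Final}}(0,\infty,a,s,r).\tag{5}
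$$
The difference between the two sides has size at most $2Nm+6Nn$.

The right side depends only on the core, so it is the same for $\Lambda$. Hence $D(\Lambda)-D(\Gamma)=D(\Theta')-D(\Theta)$ for touching graphs with at most $4N(m+3n)$ vertices each. This is (b).

**(b) ⇒ (c).** The graph $\Gamma\sqcup\Theta$ touches $\Gamma\sqcup\Theta'$, whose diagram is $D(\Lambda\sqcup\Theta)$.

**(c) ⇒ (a).** The core is a stable readout by Proposition 3.5. It is additive under disjoint union, so $\operatorname{Core}(\Theta)$ cancels. ∎

*Proof of Corollary 3.7.* If the cores agree, apply Theorem 3.6(c) and cancel $D(\Theta)$. Conversely, the core is stable and additive, hence cancellative. For a connected graph, the core is determined by its RePHINE diagram and its Laplacian spectrum. ∎

*Proof of Remark 3.9.* The spectrum identifies components with one or two vertices. Their real holes have keys $(\alpha(v),\infty)$ and $(\min(\alpha(u),\alpha(v)),w(uv))$, respectively. These vary continuously, so the enlarged core is stable and additive. In the proof of (5), take $N=\max(n+1,4)$ and leave these real holes unchanged. The resulting expression depends only on the enlarged core.

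For connectivity, take $\Gamma,\Lambda$ as in Theorem 3.6 and the graphs $\Theta,\Theta'$ constructed above. None has an isolated vertex. Choose $T$ above all their edge weights and $b$ above all their vertex values. Let $H^+$ be obtained from $H$ by adding a vertex of value $b$, joined to every vertex by an edge of weight $T$.

For graphs $H$ without isolated vertices and with weights below these bounds, $D(H)$ determines $D(H^+)$. Indeed, the old keys and the events before $T$ are unchanged. The real holes of $H$ determine its component keys and its spectrum. By (4) they determine the spectrum of $H^+$, and hence also the last event and the new real hole.

It follows that $(\Gamma\sqcup\Theta)^+$ touches $(\Gamma\sqcup\Theta')^+$, which has the same diagram as $(\Lambda\sqcup\Theta)^+$. ∎

### A.3 Proofs for Section 4

Theorems 4.1 and 4.3 use one construction.

**Tags.** For every $r\ge1$, there are $2^{r-1}$ graphs on $r$ vertices with distinct Laplacian spectra, namely the threshold graphs (see [14]). To verify this, start from one vertex and repeatedly add an isolated vertex or a vertex joined to all others. The first operation appends a zero to the spectrum, and the second acts by (4). Both are injective on spectra. Their images are disjoint, since only the first produces a repeated zero.

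Fix $r\ge2$, put $M=2^{r-1}$, and call these graphs $A_1,\dots,A_M$.

**Blocks.** Fix $k\ge1$. Let $F_0,F_1$ be graphs on the same vertex set, with equally many edges and no isolated vertices. For $1\le j\le M$ and $b\in\{0,1\}$, the block $B_j^b$ consists of:

1. a path from $p$ to $q$, with vertex colors $z,z,1,z,2,\dots,z,k,z$;
2. a copy of $A_j$ colored $z$, with every vertex joined to $p$;
3. vertices $h_1,\dots,h_k$ colored $1,\dots,k$, and vertices $h'_1,\dots,h'_k$ colored $z$, all joined to $q$;
4. a copy of $F_b$ colored $z$, completely joined to $h_1,\dots,h_k$;
5. a copy of $F_{1-b}$ colored $z$, completely joined to $h'_1,\dots,h'_k$.

Call $zz,z1,\dots,zk$ the **inner colors**. Each of them occurs on the path.

For $\xi\in\{0,1\}^M$ with exactly $M/2$ ones, let $G_\xi$ be the disjoint union of the blocks $B_j^{\xi_j}$, together with a root of color $o$ joined to each vertex $p$. This graph is connected and has
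$$n=1+M\big(r+4k+2+2|V(F_0)|\big)$$
vertices. For fixed $F_0,F_1$, the number of vectors $\xi$ is $\binom M{M/2}\ge2^{M/2}=2^{\Omega(n/(k+\log n))}$.

**Lemma A.4.** *Identify the vertex sets of $B_j^0$ and $B_j^1$ item by item.*

*(a) As uncolored graphs, $B_j^0$ and $B_j^1$ are isomorphic by a map fixing $p$. Hence all $G_\xi$ are isomorphic as uncolored graphs.*

*(b) For every filtration, the key of each vertex of $G_\xi$ is independent of $\xi$. The blocks $B_j^0,B_j^1$ have equally many edges of each color.*

*(c) Let $S$ be a set of inner colors. If $S\ne\{zz\}$, or if $F_0,F_1$ are both connected, then the edges with colors in $S$ induce the same partition into components in $B_j^0$ and $B_j^1$.*

*(d) The Laplacian spectrum $\sigma_j$ of $B_j^b$ determines $j$.*

*Proof.* (a) Exchange each $h_i$ with $h'_i$, and exchange the copies in items 4 and 5.

(b) The blocks differ only in the $zz$-edges inside the two copies. Since $F_0,F_1$ have no isolated vertices, each vertex meets the same set of edge colors in both blocks. The edge counts agree by construction.

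(c) If $zz\notin S$, the two subgraphs are identical. Suppose $zz\in S$. The vertices of the copy in item 5 are already connected through $h'_1$, so its internal edges do not affect the partition. If some $zi\in S$, the same holds for item 4, through $h_i$. If $F_0,F_1$ are connected, the copy in item 4 connects the same vertex set in either block.

(d) Vectors supported on $A_j$ with sum zero form an invariant subspace of the block's Laplacian. It acts there as $L(A_j)+\mathrm{Id}$, where $L(A_j)$ is the Laplacian of $A_j$. The orthogonal complement consists of the vectors constant on $A_j$, and there the action does not depend on the edges of $A_j$. Thus $\sigma_j$ determines the spectrum of $A_j$, and hence $j$. ∎

Given $f$, let $T$ be the largest value of $f_e$ on the inner colors. Let $S$ be the set of inner colors with value below $T$.

**Lemma A.5.** *Suppose that $f_e(oz)\le T$, or $S\ne\{zz\}$, or both $F_0,F_1$ are connected. Then, for any decoration, the diagram of $(G_\xi,f)$ is independent of $\xi$.*

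*Proof.* We first consider times before $T$. Choose an edge of weight $T$ on the $p$–$q$ path, at the same position in every block. Deleting it splits each block in two. The side containing $p$ depends only on $j$, and the side containing $q$ depends only on $b$.

Given $\xi,\xi'$, choose a permutation $\pi$ with $\xi'_{\pi(j)}=\xi_j$. Fix the root and the $p$-sides, and map the $q$-side of block $j$ to that of block $\pi(j)$. This is an isomorphism $(G_\xi)_{<T}\to(G_{\xi'})_{<T}$ preserving weights and keys. So the events before $T$ contribute the same tuples. Also, $\operatorname{Rep}((G_\xi)_{<T})$ and $\beta_1((G_\xi)_{<T})$ are independent of $\xi$.

Suppose $f_e(oz)\le T$. Then only the event $(T,G_\xi)$ and the real hole remain. They are determined by these two quantities and the uncolored graph, so they agree by Lemma A.4(a).

Suppose $f_e(oz)>T$. The events at time $T$ are $(T,B_j^{\xi_j})$. Just before $T$, a block has exactly the edges with colors in $S$. By Lemma A.4(b,c), its components, keys and number of edges at that stage do not depend on $\xi_j$. By (a), neither does the uncolored block. Hence the event contributes the same tuples for both values of $\xi_j$.

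The last event joins the blocks to the root. It and the real hole depend only on the keys of the blocks and root and on the uncolored graphs. These are independent of $\xi$ by (a) and (b). ∎

*Proof of Theorem 4.1.* Let $F_0$ be a 6-cycle and $F_1$ a pair of disjoint triangles. Condition (3) says exactly that $S=\{zz\}$ and $f_e(oz)>T$. If it fails, all diagrams agree by Lemma A.5.

Suppose it holds. In the $zz$-subgraph of $B_j^b$, the copy in item 4 forms $1+b$ components. The number of other components does not depend on $b$. By Lemma A.4(d), the vertex tuples with time $T$ and spectrum $\sigma_j$ all come from block $j$. Their number is therefore $c_j+\xi_j$, where $c_j$ does not depend on $\xi$. So the diagram determines $\xi$. ∎

*Proof of Theorem 4.3.* Take $k=1$, $F_0=P_4$ and $F_1=K_{1,3}$. Both are connected, so by Lemma A.5 the SpectRe diagrams agree for every filtration.

Choose an injective filtration with $f_e(zz)<f_e(z1)<f_e(oz)$. At time $T=f_e(z1)$, every block contributes a vertex tuple, since $h_1$ was isolated before. In $\Phi$, that tuple records $\sigma_j$, which identifies $j$. It also records the nonzero Laplacian spectrum of the $zz$-subgraph of $B_j^{\xi_j}$.

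Only two components of this subgraph depend on $b=\xi_j$. One is $F_b$. The other consists of $h'_1$ joined to every vertex of $\{q\}\sqcup F_{1-b}$. The spectra of $P_4$ and $K_{1,3}$ are $\{0,2,2\pm\sqrt2\}$ and $\{0,1,1,4\}$.

By (4), the irrational eigenvalues contributed by these two components are $2\pm\sqrt2$ if $b=0$, and $3\pm\sqrt2$ if $b=1$. So the tuple determines $\xi_j$, and $\Phi$ determines $\xi$. ∎

*Proof of Proposition 4.2.* Start with a triangle colored red, blue and green. For $i,j\in\{0,1\}$, form $H^{ij}$ by attaching $i$ red leaves and $j$ blue leaves to the green vertex. Compare
$$H^{00}\sqcup H^{11}\qquad\text{and}\qquad H^{10}\sqcup H^{01}.$$

The keys of the triangle vertices do not depend on $i,j$, because the leaf edges repeat weights already present at the green vertex. At any time $t$, each leaf is either isolated or in the component of the triangle vertex with its own color. Thus the components meeting the triangle have the same color sets as in $H^{00}_t$.

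Suppose $f_v$ is injective. The key of such a component is determined by its vertices of the single color with least value. It therefore depends only on $i$, only on $j$, or on neither. The same is true of the contribution of each isolated leaf. Hence, for every $t$,
$$\operatorname{Rep}(H^{00}_t)+\operatorname{Rep}(H^{11}_t)=\operatorname{Rep}(H^{10}_t)+\operatorname{Rep}(H^{01}_t).$$
Leaves do not affect $\beta_1$. By (1), the vertex and cycle tuples agree, and taking $t$ large shows that the real holes agree.

Now give red and blue the value $0$, and green the value $1$. Give the red–blue, red–green and blue–green edges weights $1$, $2$ and $3$. The real holes of the first graph have $\gamma$-values $\{1,3\}$, while those of the second have $\{2,3\}$. So RePHINE separates the two graphs. ∎
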